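# A Short Proof of the Covariance Error Bounds for Quadratic Proxies of Stochastic Gradient MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) and stochastic gradient Langevin dynamics (SGLD) can be tuned for uncertainty quantification by replacing each loss term with its quadratic Taylor polynomial. The main theorem of Wang, Ding and Huggins (2026) bounds the resulting relative error in the stationary covariance and marginal standard deviations by $O(\lambda^{1/2})$, where $\lambda$ is the step size. Most of their proof is a fourth-moment estimate for a recursion with random coefficients. We give a short, self-contained proof that does not need this estimate. A single mean-square recursion compares both the algorithm and its proxy with the same sum of independent vectors. The argument covers twice the stated range of step sizes. It also makes explicit two conditions that the original proof uses, one on the temperature and one on the marginal variances. Counterexamples show that the statement is false without them.

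## 1 Introduction

Constant-step-size stochastic gradient algorithms keep fluctuating around the minimizer of the loss. These fluctuations can be used to quantify uncertainty, provided their covariance can be predicted from the tuning parameters. Wang, Ding and Huggins (2026), henceforth WDH, make this prediction with a proxy algorithm in which every loss term is quadratic. Their Theorem 4.1 states that the prediction has relative error $O(\lambda^{1/2})$.

Proofs of such results must control a Taylor remainder. Since the remainder is quadratic, this requires a moment of order greater than two for the process at which it is evaluated. The covariance expansions of Dieuleveut et al. (2020) and Sheshukova et al. (2024, Proposition 2) use higher moments of the SGD iterates themselves, as does the long-term model analysis of Sayed (2014). WDH instead evaluate the remainder along their proxy.

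The proxy is linear, but its coefficients are random. Bounding its fourth moment takes moment estimates for minibatch Hessians, a second-moment recursion, a fourth-moment recursion, and a further restriction on the step size. We evaluate the remainder along a sum of independent vectors, whose fourth moment is bounded by expanding the sum. Table 1 summarizes the difference.

**Table 1.** Approaches to approximating the stationary covariance. Here $L$ is the smoothness constant, $B$ the batch size, and $\hat\mu$ the least eigenvalue of the Hessian at the minimizer.

| Approach | Higher moments needed for | Step sizes covered by the proof |
|---|---|---|
| Moment expansion (Dieuleveut et al., 2020; Sheshukova et al., 2024) | the nonlinear SGD chain | sufficiently small $\lambda$ |
| Direct coupling (WDH) | a linear chain with random coefficients | $\lambda<\min\{B\hat\mu/(200L^2),\,1/(4L)\}$ |
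| Common reference process (this work) | a sum of independent vectors | $\lambda\le 1/L$ |

This paper makes three contributions.

1. **(major)** We prove the relative error bounds from one mean-square recursion and one stationarity identity. The identity supplies the lower bounds on the denominators, which the original proof omits. (Section 4)
2. **(minor)** We recover the stationary Wasserstein bound of WDH, with its dependence on batch size and temperature, for all $\lambda\le1/L$. (Section 4.2)
3. **(minor)** We show by example that the two conditions left implicit by WDH cannot be dropped. (Section 5)

## 2 Background

### 2.1 Setting

Consider the loss $\mathcal L=N^{-1}\sum_{n=1}^N\ell_n$ on $\mathbb R^D$. As in the error analysis of WDH, any regularizer is absorbed into the $\ell_n$. Let $S_1,S_2,\dots$ be independent uniform minibatches of size $B$, drawn with or without replacement, and put $G_t=B^{-1}\sum_{n\in S_t}\nabla\ell_n$. SGLD (Welling and Teh, 2011) with step size $\lambda$ and inverse temperature $\beta\in(0,\infty]$ is the chain
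$$
\theta_t=\theta_{t-1}-\lambda G_t(\theta_{t-1})+\sqrt{2\lambda/\beta}\,\xi_t, \tag{1}
$$
where the $\xi_t\sim\mathcal N(0,I)$ are independent of each other and of the minibatches. SGD is the case $\beta=\infty$.

We translate coordinates so that the minimizer $\widehat\theta$ of $\mathcal L$ is $0$. Write $H=\nabla^2\mathcal L(0)$ and $g_t=G_t(0)$, so that $\mathbb E g_t=0$. The Euclidean norm is $|\cdot|$, the spectral norm is $\|\cdot\|$, and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$.

### 2.2 Uncertainty Quantification

The quantities to be predicted are the covariance $\Sigma_\theta$ of the stationary law $\pi_\theta$ of (1) and the marginal standard deviations $\sigma_{\theta,d}=\Sigma_{\theta,dd}^{1/2}$. We compare laws in the 2-Wasserstein distance $W_2$, the infimum of $\|X-Y\|_2$ over couplings. The laws with finite second moment form a complete metric space under $W_2$ (Villani, 2009, Theorem 6.18).

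## 3 Proxy Algorithms

**The quadratic proxy.** WDH run (1) on the second-order Taylor polynomials of the $\ell_n$ at $0$:
$$
\psi_t=\psi_{t-1}-\lambda\,[\,g_t+\nabla G_t(0)\psi_{t-1}]+\sqrt{2\lambda/\beta}\,\xi_t. \tag{2}
$$
Define $\pi_\psi$, $\Sigma_\psi$ and $\sigma_{\psi,d}$ as above.

**The additive-noise proxy.** Replacing the minibatch Hessian by its mean gives
$$
z_t=z_{t-1}-\lambda\,[\,g_t+Hz_{t-1}]+\sqrt{2\lambda/\beta}\,\xi_t. \tag{3}
$$
We use this process only in the proof, for two reasons. When $z_0=0$, each $z_t$ is a sum of independent vectors. Also, (2) is itself an instance of (1) with the same $g_t$ and $H$, so any comparison of (1) with (3) also compares (2) with (3).

Comparison with (3) is a classical device (Aguech et al., 2000; Sayed, 2014). The closest use we know is by Seo (2026, Section 4, Step 1), who also evaluates the Taylor remainder along the linear process. That argument is in $L^1$, over a finite block of iterations, with noise that does not depend on the iterate. We need an $L^2$ bound, uniform in time, for noise that does. Seo also describes concurrent work of Zhang and Xie on $W_2$ Gaussian approximation under multiplicative noise, which we know only from that account. No Gaussian approximation is needed here.

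## 4 A New Analysis of the Quadratic Proxy

We work under the assumptions of WDH.

- **(A)** Every $\ell_n$ is convex.
- **(B)** Every $\nabla\ell_n$ is $L_n$-Lipschitz, and $\sum_{d}\|\nabla^2\partial_d\ell_n(x)\|^2\le M_n^2$ for all $x$, with $L_n,M_n<\infty$.
- **(C)** $\mathcal L$ is strongly convex with parameter $\mu>0$.

Put $L=\max_nL_n$ and $M=N^{-1}\sum_nM_n$. The Taylor polynomials that define (2) satisfy (A)–(C) with the same $L$ and $\mu$, and with $M=0$. Finally, let
$$
h=\lambda+1/\beta,\qquad q_d(x)=\mathbb E\,[G_{1}(x)_d^{\,2}].
$$
Thus $h=\lambda$ for SGD.

**Theorem 4.1.** *Assume (A)–(C) and fix $\beta_0>0$. There are constants $C_v$ and $C_a$ such that, for all $\lambda\in(0,1/L]$ and $\beta\in[\beta_0,\infty]$,*
$$
\|\Sigma_\theta-\Sigma_\psi\|\le C_v\,h^{1/2}\,\|\Sigma_\theta\| \tag{4}
$$
*and, for every coordinate $d$,*
$$
|\sigma_{\theta,d}-\sigma_{\psi,d}|\le C_a\,h. \tag{5}
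$$
*Consequently, on any set of pairs $(\lambda,\beta)$ where $\sigma_{\theta,d}/h^{1/2}$ is bounded away from zero, there is a constant $C_s$ such that*
$$
|\sigma_{\theta,d}-\sigma_{\psi,d}|/\sigma_{\theta,d}\le C_s\,h^{1/2}. \tag{6}
$$
*This applies (i) on the whole range, if $q_d$ never vanishes; (ii) for all sufficiently small $h$, if $q_d(0)>0$; and (iii) on any set where $\lambda\beta$ is bounded.*

For SGD, and for SGLD with $1/\beta=O(\lambda)$, (4) and (6) are the two inequalities of WDH's Theorem 4.1, which is stated for $\lambda<1/(2L)$. Read literally, that statement is false, because it omits two conditions on which its proof relies.

- **Temperature.** The statement does not restrict $\beta$, but it is deduced from a corollary for $\beta=\infty$. It can fail at a fixed finite $\beta$ (Section 5.1).
- **Marginal variances.** The proof takes $\sigma_{\theta,d}$ to be of order $\lambda^{1/2}$, citing an upper bound. The lower bound does not follow from (A)–(C), and without it (6) can fail (Sections 5.2 and 5.3).

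Theorem 4.1 gives (6) whenever that lower bound holds. Inequalities (4) and (5) need no nondegeneracy condition.

### 4.1 Stationary Analysis

We begin with the denominators. Both are controlled by the fact that one step of the algorithm preserves the stationary variance.

**Proposition 4.2.** *Assume (A)–(C) and $\lambda\le1/L$. The chain (1) has a unique stationary law $\pi_\theta$. This law has finite second moment, and the chain converges to it in $W_2$ from every starting point. If $X\sim\pi_\theta$, then*
$$
2\operatorname{Cov}\big(X_d,\partial_d\mathcal L(X)\big)=\lambda\,\mathbb E q_d(X)+2/\beta, \tag{7}
$$
$$
2L\,\|X\|_2\,\sigma_{\theta,d}\ge\lambda\,\mathbb E q_d(X)+2/\beta, \tag{8}
$$
$$
2LD\,\|\Sigma_\theta\|\ge\lambda\Big(\frac{\mu\|g_1\|_2}{2L}\Big)^2+\frac{2D}{\beta}. \tag{9}
$$

### 4.2 Error Analysis

The numerators are controlled by one comparison. Define the scale $s\ge 0$ by
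$$
s^2=\frac1\mu\Big(\lambda\|g_1\|_4^2+\frac{2(D+1)}\beta\Big).
$$

**Theorem 4.3.** *Assume (A)–(C) and $\lambda\le1/L$. Run (1) and (3) from $0$ with the same minibatches and Gaussian noise. Then, for every $t$, we have $\|z_t\|_2\le s$ and*
$$
\mathbb E|\theta_t-z_t|^2\le\frac{21M^2s^4}{\mu^2}+\frac{12\lambda L^2s^2}{\mu B}. \tag{10}
$$

Applying this theorem to both the algorithm and its proxy gives the next bound, which extends WDH's Corollary 4.6.

**Corollary 4.4.** *Assume (A)–(C) and $\lambda\le1/L$. Then*
$$
W_2(\pi_\theta,\pi_\psi)\le s\left(\frac{5Ms}{\mu}+7L\sqrt{\frac{\lambda}{\mu B}}\right). \tag{11}
$$
*In particular, $W_2(\pi_\theta,\pi_\psi)\le A(\lambda/B+1/\beta)$ with $A$ independent of $\lambda$, $B$ and $\beta$.*

The right side of (11) is $O(h^{1/2}s)$, while (9) gives $s=O(\|\Sigma_\theta\|^{1/2})$. These two facts yield (4). Appendix A contains all the proofs.

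## 5 Counterexamples

Each example has $B=1$ and satisfies (A)–(C), with $\varepsilon>0$ taken small where it appears. None is used in the proof of Theorem 4.1.

### 5.1 Fixed Temperature

Take $D=N=1$, $\ell_1(x)=x^2+\cos x$ and $\beta=1/6$. Then $H=1$, and (7) applied to the proxy gives $\sigma_\psi^2=12/(2-\lambda)\ge6$.

For the exact chain, $X$ is centered by symmetry. Since $x\ell_1'(x)\ge2x^2-|x|$ and $|\ell_1'(x)|\le3|x|$, identity (7) gives
$$
(4-9\lambda)\sigma_\theta^2-2\sigma_\theta\le12 .
$$
Hence $\limsup_{\lambda\to0}\sigma_\theta^2\le4$, and neither relative error tends to zero.

### 5.2 A Coordinate without Gradient Noise

Take $D=N=2$, $\beta=\infty$ and
$$
\ell_\pm(x)=\tfrac12|x|^2\pm x_1+\varepsilon\tanh^3(x_1)\sin x_2 .
$$
The minimizer is $0$. The proxy multiplies its second coordinate by $1-\lambda$ at each step, so $\sigma_{\psi,2}=0$.

Suppose that $X_2$ were almost surely a constant $c$ under $\pi_\theta$. Stationarity would force $c+\varepsilon\tanh^3(X_1)\cos c=0$. This equation rules out $\cos c=0$, so $X_1$ would be constant too. That is impossible, since the two updates of $X_1$ differ by $2\lambda$. Thus $\sigma_{\theta,2}>0$, and the left side of (6) equals $1$ for every $\lambda\le 1/L$.

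### 5.3 Full-rank Noise at the Minimizer

Even a positive definite $\operatorname{Cov}(g_1)$ does not give (6) for all $\lambda<1/(2L)$. Take $D=3$ and $\beta=\infty$. Let $a_1,a_2,a_3$ be the vertices of a triangle in the plane $\{x_3=0\}$ with centroid $0$. Let $K$ be the set of points of the triangle with some barycentric coordinate at least $2/5$. This set is compact and omits $0$. Choose a smooth, compactly supported function $\chi$ that vanishes near $K$ and equals $x_3$ near $0$, and use the six losses
$$
\ell_{i,\pm}(x)=\tfrac12|x-a_i|^2\pm\varepsilon\chi(x).
$$
Their gradients at the minimizer $0$ span $\mathbb R^3$.

Take $\lambda=2/5$, which is below $1/(2L)$ for small $\varepsilon$. On $K$ the updates are $x\mapsto\frac35x+\frac25a_i$, and they map $K$ into itself. So $\pi_\theta(K)=1$ and $\sigma_{\theta,3}=0$. The third coordinate of the proxy follows $y\mapsto\frac35y\mp\frac25\varepsilon$, so $\sigma_{\psi,3}>0$.

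## 6 Conclusion

SG(L)D and its quadratic proxy have nearly the same stationary covariance because both stay close to the same additive-noise process. Arguing through that process avoids all higher moments of the two chains, along with the step-size restriction those moments brought.

One limitation is that our constants do not vanish when $M=0$, although the proxy is then exact. The direct coupling of WDH does capture this. We have also not treated their extensions to momentum, which are separate from their main theorem.

## References

Aguech, R., Moulines, E., and Priouret, P. On a perturbation approach for the analysis of stochastic tracking algorithms. *SIAM Journal on Control and Optimization*, 39(3):872–899, 2000.

Dieuleveut, A., Durmus, A., and Bach, F. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Annals of Statistics*, 48(3), 2020.

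Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Huggins, J. H., Kasprzak, M., Campbell, T., and Broderick, T. Validated variational inference via practical posterior error bounds. In *AISTATS*, 2020.

Sayed, A. H. Adaptation, learning, and optimization over networks. *Foundations and Trends in Machine Learning*, 7(4–5), 2014.

Seo, J. Sharp stationary Gaussian approximation for constant-stepsize SGD. arXiv:2609.39144, 2026.

Sheshukova, M., Belomestny, D., Durmus, A., Moulines, E., Naumov, A., and Samsonov, S. Nonasymptotic analysis of stochastic gradient descent with the Richardson–Romberg extrapolation. arXiv:2410.05106, 2024.

Villani, C. *Optimal Transport: Old and New*. Springer, 2009.

Wang, Y., Ding, J., and Huggins, J. H. Accurate large-sample uncertainty quantification using stochastic gradient Markov chain Monte Carlo. In *ICML*, 2026. arXiv:2606.00293.

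Welling, M. and Teh, Y. W. Bayesian learning via stochastic gradient Langevin dynamics. In *ICML*, 2011.

## Appendix A: Proofs from Main Text

For fixed $x,y$, consider the symmetric random matrix $Q=\int_0^1\nabla G_t(y+u(x-y))\,du$. Assumptions (A) and (B) give $0\preceq Q\preceq LI$. Together with (C) and $\lambda\le1/L$, this yields
$$
G_t(x)-G_t(y)=Q(x-y),\qquad \lambda Q^2\preceq Q,\qquad \mathbb EQ\succeq\mu I. \tag{A.1}
$$

### A.1 Proof of Proposition 4.2

Existence follows from the usual contraction argument (Dieuleveut et al., 2020). By (A.1),
$$
\mathbb E|(I-\lambda Q)(x-y)|^2\le(1-\lambda\mu)|x-y|^2 .
$$
One step of (1) preserves finiteness of second moments, and sharing the noise shows that it is a strict $W_2$-contraction. Banach's fixed point theorem gives $\pi_\theta$ and convergence from every starting point, which excludes any other stationary law.

Let $X\sim\pi_\theta$ be independent of $(G_1,\xi_1)$, and put $m=\mathbb EX$. The vector $X-\lambda G_1(X)+\sqrt{2\lambda/\beta}\,\xi_1$ has the same law as $X$. Equating means gives $\mathbb EG_1(X)=0$. Equating the variances of coordinate $d$ then gives (7).

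The covariance in (7) equals
$$
\mathbb E\big[(X_d-m_d)\big(\partial_d\mathcal L(X)-\partial_d\mathcal L(m)\big)\big].
$$
By Cauchy–Schwarz it is at most $\sigma_{\theta,d}\,L\|X-m\|_2\le\sigma_{\theta,d}\,L\|X\|_2$, which proves (8). Its sum over $d$ is at most $L\operatorname{Tr}\Sigma_\theta\le LD\|\Sigma_\theta\|$, so
$$
2LD\|\Sigma_\theta\|\ge\lambda\|G_1(X)\|_2^2+2D/\beta .
$$
Finally, $\mu\|X\|_2\le\|\nabla\mathcal L(X)\|_2\le\|G_1(X)\|_2$ by (C) and Jensen's inequality. Therefore
$$
\|g_1\|_2\le\|G_1(X)\|_2+L\|X\|_2\le(2L/\mu)\,\|G_1(X)\|_2,
$$
and (9) follows. ∎

### A.2 Proof of Theorem 4.3

**Moments of $z_t$.** Independent centered vectors $Y_i$ satisfy the standard inequality
$$
\mathbb E\Big|\sum_iY_i\Big|^4=\sum_{i,j,k,l}\mathbb E\big[\langle Y_i,Y_j\rangle\langle Y_k,Y_l\rangle\big]\le3\Big(\sum_i\|Y_i\|_4^2\Big)^2. \tag{A.2}
$$
Indeed, a term vanishes unless its indices match up in one of the three pairings, and Hölder's inequality bounds the remaining terms. Now
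$$
z_t=\sum_{k=1}^t(I-\lambda H)^{t-k}\big(-\lambda g_k+\sqrt{2\lambda/\beta}\,\xi_k\big)
$$
is a sum of $2t$ such vectors. We have $\|\xi_k\|_4^2=\sqrt{D(D+2)}\le D+1$ and $\sum_{j\ge0}\|I-\lambda H\|^{2j}\le1/(\lambda\mu)$, so $\sum_i\|Y_i\|_4^2\le s^2$. Hence
$$
\mathbb E|z_t|^2\le s^2,\qquad\mathbb E|z_t|^4\le3s^4. \tag{A.3}
$$

**The recursion.** Let $\mathbb E_{t-1}$ denote expectation given the first $t-1$ steps. Put $z=z_{t-1}$ and $e=\theta_{t-1}-z_{t-1}$, and take $Q$ from (A.1) for the pair $(\theta_{t-1},z)$. Subtracting (3) from (1) gives
$$
\theta_t-z_t=e-\lambda(Qe+r),\qquad r=G_t(z)-g_t-Hz .
$$
The conditional mean of $r$ is $b=\nabla\mathcal L(z)-Hz$, which Taylor's theorem and (B) control. Moreover, $r+Hz$ is a minibatch average of the vectors $\nabla\ell_n(z)-\nabla\ell_n(0)$, each of length at most $L|z|$. Under either sampling scheme, therefore,
$$
|b|\le\tfrac12M|z|^2,\qquad\mathbb E_{t-1}|r|^2\le|b|^2+L^2|z|^2/B. \tag{A.4}
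$$
Using $|Qe+r|^2\le\frac32|Qe|^2+3|r|^2$ and $\lambda Q^2\preceq Q$, we obtain
$$
|\theta_t-z_t|^2\le|e|^2-\tfrac\lambda2\,e^\top Qe-2\lambda\,e^\top r+3\lambda^2|r|^2 .
$$
Take conditional expectations, and use $2|e||b|\le\frac\mu4|e|^2+\frac4\mu|b|^2$ and $\lambda\le1/\mu$:
$$
\mathbb E_{t-1}|\theta_t-z_t|^2\le\Big(1-\frac{\lambda\mu}4\Big)|e|^2+\frac{7\lambda}{\mu}|b|^2+\frac{3\lambda^2L^2}{B}|z|^2 .
$$
By (A.3) and (A.4), the last two terms have total expectation at most
$$
\frac{\lambda\mu}4\left(\frac{21M^2s^4}{\mu^2}+\frac{12\lambda L^2s^2}{\mu B}\right).
$$
Since $\theta_0=z_0$, induction gives (10). ∎

### A.3 Proof of Corollary 4.4

Run all three processes from $0$ with the same noise. Theorem 4.3 applies to $\theta_t$, and it applies to $\psi_t$ with $M=0$ and the same $z_t$. Thus
$$
\|\theta_t-\psi_t\|_2\le\frac{\sqrt{21}\,Ms^2}{\mu}+2\sqrt{12}\,Ls\sqrt{\frac\lambda{\mu B}} .
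$$
Letting $t\to\infty$ and applying Proposition 4.2 to both chains proves (11).

The dependence on $B$ is not needed for Theorem 4.1. To obtain it, let $\tau^4=N^{-1}\sum_n|\nabla\ell_n(0)|^4$. For sampling with replacement, (A.2) gives $\|g_1\|_4^2\le\sqrt3\,\tau^2/B$.

The same bound holds without replacement, by the comparison of Hoeffding (1963). Extend the distinct indices of a sample drawn with replacement, uniformly at random, to a set $S$ of size $B$. By symmetry, $S$ is uniform, and the average over $S$ is the conditional expectation of the original average given $S$. Jensen's inequality then applies.

In both cases $s^2$ is at most a constant multiple of $\lambda/B+1/\beta$, and hence so is the right side of (11). ∎

### A.4 Proof of Theorem 4.1

Let $C$ denote constants independent of $\lambda$ and $\beta$, and write $W=W_2(\pi_\theta,\pi_\psi)$. By definition, $s^2\le Ch$. The fixed numbers $\|g_1\|_2$ and $\|g_1\|_4$ are either both zero or both positive, so (9) gives $s^2\le C\|\Sigma_\theta\|$. By (11), $W\le Ch^{1/2}s$, and therefore
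$$
W\le Ch,\qquad W\le Ch^{1/2}\|\Sigma_\theta\|^{1/2}.
$$

We pass from $W$ to covariances as in Huggins et al. (2020). Standard deviation is a seminorm dominated by the $L^2$ norm. Taking the infimum over couplings gives, for every unit vector $v$,
$$
\big|(v^\top\Sigma_\theta v)^{1/2}-(v^\top\Sigma_\psi v)^{1/2}\big|\le W .
$$
Coordinate vectors give (5), and hence (6). Factoring the difference of squares and maximizing over $v$ gives
$$
\|\Sigma_\theta-\Sigma_\psi\|\le W\big(2\|\Sigma_\theta\|^{1/2}+W\big)\le C(h^{1/2}+h)\|\Sigma_\theta\| .
$$
Since $h\le1/L+1/\beta_0$, this proves (4).

It remains to check cases (i)–(iii). Let $X\sim\pi_\theta$. Letting $t\to\infty$ in Theorem 4.3 gives $\|X\|_2\le C_0h^{1/2}$ for a constant $C_0>0$. By (8), it suffices to bound $\lambda\,\mathbb Eq_d(X)+2/\beta$ below by a positive multiple of $h$. In case (iii) this is immediate, because $h=(\lambda\beta+1)/\beta$. For the other cases, Markov's inequality gives
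$$
\mathbb Eq_d(X)\ge\tfrac34\min\big\{q_d(x):|x|\le2C_0h^{1/2}\big\}.
$$
The function $q_d$ is continuous and $h$ is bounded. So this minimum is bounded away from zero on the whole range in case (i), and for all sufficiently small $h$ in case (ii). ∎
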